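\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{{\rm T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MMSE}{\mathsf{mmse}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Universal signal recovery by expectation consistent approximation with a learned prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimization of the expectation consistent (EC) free energy when the prior is learned from the same linear observations, over a universal class of priors. The signal is any stationary, totally ergodic process of finite power. The matrix is right-rotationally invariant with bounded, nondegenerate limiting spectrum. The noise is Gaussian with known variance outside a countable exceptional set. We prove that the minimum value does not determine the estimate. A near-minimizer that has the power of the signal and reports variance $V$ has square error $2\,\MMSE-V$ in the large system limit, and both $V=0$ and $V=\MMSE$ occur. Matching the observed power and adding a vanishing reward for variance therefore attains the Bayes optimal error with no knowledge of the source. At the other end, the minimum description length estimate has exactly twice the Bayes error, the factor conjectured for universal MAP estimation in compressed sensing. The results concern global minimizers; no efficient algorithm is claimed.
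\end{abstract}

\section{Introduction}
Consider the recovery of $x\in\R^N$ from
\begin{equation}
y=Ax+n\in\R^M, \label{model}
\end{equation}
where $A$ is known and $n$ is Gaussian noise. Kabashima and Vehkaper\"a \cite{KV} proposed to replace the Gibbs free energy of the posterior by its expectation consistent (EC) approximation, and to use the minimizer as the estimate. For rotationally invariant matrices, they argued by the replica method that this reproduces the Bayes optimal performance.

Their scheme needs independent signal entries with a known distribution. Signals met in practice are dependent, and their law is unknown. The closing section of \cite{KV} points to the natural remedy of estimating the prior together with the signal. Can a fully flexible prior be learned by minimizing the EC free energy, without losing Bayes optimality?

We answer this for totally ergodic sources, rotationally invariant matrices and known noise variance, away from phase transitions. Plain joint minimization is not enough. Write $V_*$ for the limiting minimum mean square error (MMSE). Trial distributions of very different quality reach the minimum to leading order, and those with the correct power satisfy
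\begin{equation}
\text{square error}+\text{reported variance}\to 2V_*. \label{law}
\end{equation}
Thus the more confident of two equally good fits is the less accurate, by exactly the difference in confidence. The reported variance is observable, so (\ref{law}) also tells us how to break the tie. Preferring the largest variance gives the Bayes estimate, and that variance estimates the MMSE. Variance zero gives the minimum description length estimate, whose error is $2V_*$.

\section{Related work}
The EC approximation is due to Opper and Winther \cite{OW}. The replica formula for rotationally invariant matrices was predicted in \cite{TUK,Tulino}. For i.i.d.\ signals it was proved for matrices with a Gaussian factor in \cite{BMMK}, and for narrow spectra in \cite{LFSW}. We need it for dependent sources and general spectra, so we include a proof. With a known prior, minimizers of free energies of this type were analyzed for $\mathbb Z_2$ synchronization in \cite{FMM}. For Gaussian designs, a Bayes optimal local minimizer was found in \cite{CFLM}.

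Prior learning within message passing is consistent for identifiable parametric families of i.i.d.\ priors \cite{FSSR}. Recent empirical Bayes theory for regression also treats i.i.d.\ priors \cite{LD,FSWW}. For unknown ergodic sources, Donoho \cite{Donoho} showed that minimum complexity denoising, where $A=I$, has twice the Bayes risk. Baron, Duarte and Zhu \cite{BD,ZBD} conjectured the same factor for universal maximum a posteriori (MAP) estimation with Gaussian matrices. Universal recovery at vanishing noise was established in \cite{JP}, and message passing with a universal denoiser was proposed in \cite{MZB}. To our knowledge, (\ref{law}) has not appeared before.

Our proofs borrow several ideas. These are the link between coding and the Wills functional \cite{Mourtada}, the use of many nearly orthogonal replicas \cite{Subag}, decorrelation by a weak Gaussian observation \cite{EM}, and Costa's concavity argument \cite{Costa}.

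\section{Problem setup}
\subsection{Model specification}
The following assumptions hold throughout.
\begin{itemize}
\item The signal $x$ consists of the first $N$ symbols of a real stationary process with $0<Q_0=\Ex x_1^2<\infty$. The process is totally ergodic, meaning that every power of the shift is ergodic. All mixing processes qualify.
\item $A=BO^\T$ with $M=O(N)$, where $O$ is Haar orthogonal and $B$ is deterministic. The matrix $D=B^\T B$ is diagonal with uniformly bounded entries. Their empirical law converges to a law $\rho$ that is not a point mass.
\item The noise variance is known and scaled to one. The variables $x$, $O$ and $n$ are independent.
\end{itemize}
This covers the row-orthogonal ensemble with $M/N\to\alpha\in(0,1)$ and, by conditioning on $B$, the i.i.d.\ Gaussian ensemble.

\subsection{Bayesian recovery and expected performance}
Let $m_{\rm B}=\Ex[x|y,A]$ and $\MMSE=N^{-1}\Ex\|x-m_{\rm B}\|^2$. Put $\Gamma(0)=0$ and
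\[
\Gamma(V)=\sup_{\gamma>0}\Big\{\int\ln(\gamma+\lambda)\,d\rho-\gamma V\Big\}+\ln V+1 .
\]
For $V<V_c=\int\lambda^{-1}d\rho$, the optimal $\gamma=\gamma(V)$ solves $V=\int(\gamma+\lambda)^{-1}d\rho$, and $\Gamma(V)=-2G(-V)$ in the notation of \cite{KV}. In compressed sensing $V_c=\infty$. Set $\gamma(0)=\infty$, and $\gamma(V)=0$ for $V\ge V_c$. Define
\begin{align*}
E(V)&=\Gamma'(V)=1/V-\gamma,\\
C(V)&=\Gamma(V)-VE(V)=\int\ln\big(V(\gamma+\lambda)\big)\,d\rho\ge0 .
\end{align*}
The function $E$ is positive and continuous, and $E(0)=\bar\lambda=\int\lambda\,d\rho$. It is strictly decreasing by the Cauchy--Schwarz inequality. The replica potential is
\[
\psi(V)=i(E(V))+\tfrac12C(V),\qquad \cI(\rho)=\min_{V\ge0}\psi(V),
\]
where $i(E)=\lim_k k^{-1}I(x_1^k;\sqrt E\,x_1^k+z)$. Here and below $z$ is standard Gaussian. We abbreviate $\cI(\rho)$ to $\cI$, and use the condition
\begin{equation}
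\psi\text{ has a unique minimizer }V_*. \tag{U}
\end{equation}

\begin{lemma}\label{pot}
(i) At every minimizer of $\psi$, the function $i$ is differentiable at $E(V)$, with $2i'(E(V))=V$, and $\gamma(V)\ge1/Q_0$.

(ii) Condition (U) holds for all but countably many noise variances.

(iii) Assume (U). Let $\rho_t$ be the image of $\rho$ under bounded maps $\lambda\mapsto\lambda_t\ge0$, with $\lambda_0=\lambda$ and two bounded $t$-derivatives. Then
\begin{equation}
\frac{d}{dt}\cI(\rho_t)\Big|_{t=0}=\frac12\int\frac{\dot\lambda_0}{\gamma(V_*)+\lambda}\,d\rho. \label{der}
\end{equation}
\end{lemma}
\begin{IEEEproof}
By the I-MMSE relation \cite{GSV} and linear estimation, $i$ is concave and $0\le2i'(E)\le Q_0/(1+EQ_0)$. Also $dC/dE=-V$, so $\psi$ increases for $V>Q_0$. A concave function plus a $C^1$ function has no corner at an interior minimum, which gives $2i'=V$ there. At a minimizer $V=0$, the left derivative of $i$ at $\bar\lambda$ must vanish, and then so does the right one. The bound on $i'$ gives $1/V-E\ge1/Q_0$.

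Replacing $A$ by $\sqrt\tau A$ turns $\cI$ into $\min_V\{i(\tau E(V))+C(V)/2\}$, which is concave in $\tau$. Where its derivative exists, it equals $VE(V)/(2\tau)$ for every minimizer. Since $VE(V)=\int\lambda(\gamma+\lambda)^{-1}d\rho$ determines $\gamma$, (ii) follows.

For (iii), minimize over $1/\gamma\in[0,Q_0]$. Both $E$ and $C$ are $C^1$ in $(1/\gamma,t)$, and minimizers converge as $t\to0$. The one-sided derivatives of $i$ tend to $V_*/2$ at $E(V_*)$. We may therefore differentiate at fixed $\gamma$, and this gives (\ref{der}).
\end{IEEEproof}

The benchmark for a receiver that knows the source is the following.

\begin{theorem}\label{bench}
$N^{-1}I(x;y|A)\to\cI$. Under (U), $\MMSE\to V_*$.
\end{theorem}

\section{Expectation consistent recovery with a learned prior}
\subsection{Free energy formalism}
For a probability measure $\pi$ on $\R^N$, write $m$ for its mean and put
\[
Q_\pi=N^{-1}\Ex_\pi\|x'\|^2,\qquad V_\pi=Q_\pi-\|m\|^2/N .
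\]
Given a cost $K$, define
\begin{equation}
F(\pi)=\tfrac12\|y-Am\|^2+K(\pi)+\tfrac N2\Gamma(V_\pi). \label{F}
\end{equation}
If $K$ is the divergence from a known i.i.d.\ prior, minimizing (\ref{F}) at fixed $m$ gives the EC free energy of \cite{KV}.

Fix a countable alphabet $\mathcal X\subset\R$ whose closure contains the support of $x_1$. The rationals always suffice. A \emph{block prior} is a finitely supported law $P$ on some $\mathcal X^k$ with rational probabilities. Let $P^\otimes$ be the law of $N$ symbols formed from independent blocks with law $P$. Incomplete last blocks contribute $o(N)$ and are ignored.

We call a deterministic cost $K$ \emph{universal} if there are probability measures $U=U_N$ such that, for every block prior $P$ and uniformly in $\pi$,
\begin{equation}
\KL(\pi\|U)-o(N)\le K(\pi)\le\KL(\pi\|P^\otimes)+o(N). \label{univ}
\end{equation}
The main example is joint minimization over the prior:
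\[
K(\pi)=\inf_P\{\KL(\pi\|P^\otimes)+\ell(P)\},\qquad\sum_Pe^{-\ell(P)}=1 .
\]
Here $U=\sum_Pe^{-\ell(P)}P^\otimes$. Another example is $K(\pi)=\KL(\pi\|U)$ with $U(x')\propto e^{-L(x')}$. The code length $L$, in nats, can be prefix Kolmogorov complexity or, for finite $\mathcal X$, the Lempel--Ziv length. From now on $K$ is universal.

\subsection{Errors of the minimizers}
Call a sequence of random measures $\pi=\pi_N$ \emph{optimal} if $Q_\pi$ is bounded by a constant with probability tending to one, and
\[
F(\pi)\le\tfrac12\|n\|^2+N\cI+o_P(N).
\]
Part (a) below justifies the name.

\begin{theorem}\label{main}
(a) For every $R>Q_0$,
\[
\inf_{Q_\pi\le R}F(\pi)=\tfrac12\|n\|^2+N\cI+o_P(N).
\]
(b) Under (U), every optimal sequence satisfies
\begin{equation}
\|x-m\|^2/N=2V_*-V_\pi+(Q_\pi-Q_0)+o_P(1). \label{err}
\end{equation}
(c) Under (U), there are optimal sequences with $(V_\pi,Q_\pi)\to(V_*,Q_0)$ and with $(V_\pi,Q_\pi)\to(0,Q_0)$, in probability.
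\end{theorem}

The statistic $\hat Q=(\|y\|^2-M)/{\rm Tr}(A^\T A)$ converges to $Q_0$ in $L^1$. For $\delta>0$, let $\hat\pi_\delta$ minimize
\begin{equation}
F(\pi)-\delta NV_\pi\quad\text{subject to}\quad Q_\pi<\hat Q+\delta \label{est}
\end{equation}
to within one. Denote its mean and variance by $\hat m_\delta$ and $\hat V_\delta$, and set both to zero if no feasible $\pi$ has finite cost. A measurable choice exists, since countably many triples $(m,V_\pi,K(\pi))$ suffice. The rule makes no reference to the law of the source.

\begin{theorem}\label{bayes}
Under (U),
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\Ex\Big[\frac{\|\hat m_\delta-m_{\rm B}\|^2}{N}+|\hat V_\delta-V_*|\Big]=0 .
\]
\end{theorem}

Restricting (\ref{F}) to point masses $\delta_{x'}$ gives universal MAP estimation.

\begin{theorem}\label{map}
Let $\hat x$ minimize $\frac12\|y-Ax'\|^2+K(\delta_{x'})$ over all $x'$, to within $o(N)$. Under (U), $\|x-\hat x\|^2/N\to2V_*$ in probability.
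\end{theorem}

The remaining sections prove Theorems \ref{bench}--\ref{map}. Rotating the rows, or adding or deleting rows of pure noise, leaves $F-\|n\|^2/2$ unchanged. In the proofs we therefore take $M=N$ and $A=D^{1/2}O^\T$, and write $r=y-Am$. Auxiliary parameters are sent to their limits after $N\to\infty$.

We will use Wasserstein continuity of mutual information \cite{PW}. For bounded $\|A\|$ and inputs of power $O(N)$, replacing $x$ by $x'$ changes $I(x;Ax+n)$ by $O\big((N\Ex\|x-x'\|^2)^{1/2}\big)$.

\section{A coding inequality}
\subsection{Comparison with a scalar channel}
For $f:\R^N\to\R\cup\{\infty\}$, let
\[
W(f;A)=(2\pi)^{-N/2}\int\sup_m e^{-f(m)-\|y-Am\|^2/2}\,dy .
\]

\begin{theorem}\label{comp}
For each $V>0$, uniformly over all $f$,
\[
\Ex_OW(f;A)\le e^{NC(V)/2+o(N)}\,W\big(f;\sqrt{E(V)}\,I\big).
\]
\end{theorem}
\begin{IEEEproof}
By separability and monotone convergence, we may assume that $f$ is finite only on a finite set. For $\beta\ge1$ and a positive definite $S$, put $\xi=u-O^\T m$ and
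\[
\Psi=\Big(\sum_me^{-\beta f(m)-\beta\xi^\T S\xi/2}\Big)^{1/\beta},\quad \cV(S)=\Ex_O\!\int\!\Psi\,du .
\]
Let $W_\beta(S)=(2\pi)^{-N/2}(\det S)^{1/2}\cV(S)$. It tends to $\Ex_OW(f;S^{1/2}O^\T)$ as $\beta\to\infty$. All estimates below are uniform in $\beta$ and $f$.

Write $\av\cdot$ for the Gibbs average over $m$, and $\xi'$ for a second replica. Write $\Eh$ for the average over $(u,O)$ with weight $\Psi/\cV$.

\emph{Step 1: translations.} Let $S$ be diagonal, with value $d_a$ on a group $a$ of $n_a$ coordinates. Put
\begin{gather*}
X_a=\|\xi_a\|^2,\qquad Y_a=\tfrac12(\|\xi_a\|^2+\|\xi'_a\|^2),\\
\Delta_a=\tfrac12\|\xi_a-\xi_a'\|^2,\qquad s_a=\Eh\av{X_a}/n_a,
\end{gather*}
and $\chi_a=1/d_a-s_a$. Then $\partial_{d_a}\ln W_\beta=n_a\chi_a/2$.

Suppose $\varphi(\xi)$ does not involve $\xi_b$. Integrating the divergence in $u_b$ of $\Psi\av{\varphi\,\xi_b}$ gives
\[
\frac{n_b}{d_b}\Eh\av\varphi=\Eh\big[\beta\av{\varphi X_b}-(\beta-1)\av{\varphi\,(Y_b-\Delta_b)}\big].
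\]
The choice $\varphi=1$ gives $n_b\chi_b=(\beta-1)\Eh\av{\Delta_b}$. Hence
\begin{equation}
0\le\chi_b\le1/d_b. \label{chi}
\end{equation}
The choice $\varphi=X_a$ with $a\ne b$, symmetrized in the replicas, gives
\begin{equation}
n_an_bs_a/d_b=H_{ab}+(\beta-1)\Eh\av{Y_a\Delta_b}, \label{tr}
\end{equation}
where
\begin{align*}
H_{ab}&=\Eh\big[\beta\av{X_aX_b}-(\beta-1)\av{Y_aY_b}\big]\\
&=\Eh\big[\av{X_a}\av{X_b}+\tfrac{\beta+1}2{\rm Cov}(X_a,X_b)\big]
\end{align*}
and Cov is the Gibbs covariance. The same expression with $\beta$ in place of $(\beta+1)/2$ equals $4\,\partial_{d_a}\partial_{d_b}\cV/\cV$. So the matrix $\Xi_{ab}=H_{ab}-n_an_bs_as_b$ satisfies
\begin{equation}
0\preceq\Xi\preceq4\nabla_d^2\ln\cV. \label{hess}
\end{equation}

\emph{Step 2: rotations.} The function $\cV(S)$ depends only on the eigenvalues of $S$. Take $\mu\in a$ and $\nu\in b$ with $d_a\ne d_b$. Adding $\epsilon(e_\mu e_\nu^\T+e_\nu e_\mu^\T)$ to $S$ moves these two eigenvalues by $\pm\epsilon^2/(d_a-d_b)+O(\epsilon^4)$. Equating second derivatives in $\epsilon$ and summing over $\mu,\nu$ yields
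\begin{multline*}
n_an_b\frac{s_b-s_a}{d_a-d_b}=\Eh\big[\beta\av{X_aX_b}\\-(\beta-1)\av{(Y_a-\Delta_a)(Y_b-\Delta_b)}\big].
\end{multline*}
By (\ref{tr}) and $\Delta_a\Delta_b\ge0$, the right side is at most $n_an_b(s_a/d_b+s_b/d_a)-H_{ab}$. Equivalently,
\begin{equation}
\frac{\chi_b-\chi_a}{d_a-d_b}\ge\chi_a\chi_b+\frac{\Xi_{ab}}{n_an_b}. \label{ward}
\end{equation}

\emph{Step 3: interpolation.} Suppose that $D$ takes $\kappa\ge2$ fixed, distinct, positive values $\lambda_a$, each $N/\kappa+O(1)$ times. Fix $\gamma>0$. Let $V$ be the average of $w_a=1/(\gamma+\lambda_a)$, and set
\[
w_a(t)=V+t(w_a-V),\qquad d_a(t)=1/w_a(t)-\gamma .
\]
This path joins $EI$ to $D$. We claim that, for $t>0$, any $\chi\ge0$ satisfying (\ref{ward}) at $d(t)$ with $\Xi=0$ obeys
\begin{equation}
\sum_a\dot d_a\,(\chi_a-w_a(t))\le0. \label{cross}
\end{equation}

Indeed, (\ref{ward}) says that $1/\chi_a-1/w_a(t)$ is nondecreasing in $\lambda_a$. Let $\theta\le\infty$ be its largest value among groups with $\lambda_a<E$. The derivative $\dot d_a=(V-w_a)/w_a(t)^2$ has the sign of $\lambda_a-E$. Replacing $\chi_a$ by $(\theta+1/w_a(t))^{-1}$ therefore increases the left side of (\ref{cross}), which becomes
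\[
\sum_a(w_a-V)\frac{\theta}{1+\theta w_a(t)} .
\]
The second factor is nonincreasing in $w_a$, and the first sums to zero. Chebyshev's sum inequality proves the claim.

To remove $\Xi$, shift the whole path by a vector uniform on $[0,\epsilon]^\kappa$. By (\ref{chi}), the first derivatives of $\ln\cV$ are $O(N)$. Hence the average of ${\rm Tr}\,\nabla_d^2\ln\cV$ over the shift is $O(N/\epsilon)$. By (\ref{hess}), the last term of (\ref{ward}) has average absolute value $O(1/(\epsilon N))$.

For $t\ge t_0>0$ and small $\epsilon$, the shift preserves the order of the $d_a$. Since $(\chi,t)$ ranges over a compact set, (\ref{cross}) holds on average up to an error that vanishes as $N\to\infty$ and then $\epsilon\to0$. The interval $[0,t_0]$ and the shifts of the endpoints change $\ln W_\beta$ by $O(t_0+\epsilon)N$. Integration in $t$ gives
\[
\ln\frac{W_\beta(D)}{W_\beta(EI)}\le\frac N{2\kappa}\sum_a\ln\frac V{w_a}+o(N).
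\]
Letting $\beta\to\infty$ proves the theorem in this case.

\emph{Step 4: general spectra.} By (\ref{chi}) with groups of size one, and continuity at zero, $\Ex_OW$ is nondecreasing in each eigenvalue. Also
\begin{equation}
W(f;\sqrt{E'}I)\le\max(1,E'/E)^{N/2}\,W(f;\sqrt EI). \label{scale}
\end{equation}
Split the sorted eigenvalues into $\kappa$ nearly equal groups, and round them up to distinct positive values. These spectra can be chosen bounded and converging to $\rho$ as $\kappa\to\infty$. At fixed $\gamma>0$, both $E$ and $C$ then converge. With (\ref{scale}), this proves the theorem for $V<V_c$. For $V\ge V_c$, let $\gamma\downarrow0$ and apply (\ref{scale}) again.
\end{IEEEproof}

\subsection{The free energy as a code length}
Theorem \ref{comp} implies that no prior lets the EC free energy fall below the ideal code length of the data, whatever their distribution. For a finitely supported $P$ on $\R^k$, let $\phi$ be the standard Gaussian density and define Gallager's function
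\[
e_P(s,E)=-\frac1k\ln\!\int\!\Big(\!\int\!\phi(v-\sqrt Ex')^{\frac1{1+s}}P(dx')\Big)^{1+s}dv .
\]

\begin{lemma}\label{kraft}
Let $y$ have any conditional density $(2\pi)^{-N/2}Z(y|O)$ given the Haar matrix $O$. Let $U$ be any deterministic probability measure and fix $R$. Uniformly over $\pi$ with $V_\pi\le R$,
\[
\tfrac12\|r\|^2+\KL(\pi\|U)+\tfrac N2\Gamma(V_\pi)\ge-\ln Z-o_P(N).
\]
If $U=P^\otimes$ and $s\ge0$ is fixed, the same holds with $\KL(\pi\|U)$ replaced by $(1+s)\KL(\pi\|U)-Ne_P(s,E(V_\pi))$.
\end{lemma}
\begin{IEEEproof}
Fix $V>0$ and $E=E(V)$. Put
\begin{equation}
f_E(m)=\inf\{\KL(\pi\|U)+\tfrac N2EV_\pi:\ \pi\text{ has mean }m\}. \label{fE}
\end{equation}
We have $\|y-\sqrt Em\|^2+NEV_\pi=\Ex_\pi\|y-\sqrt Ex'\|^2$. The Gibbs variational principle thus gives $W(f_E;\sqrt EI)\le1$. By Theorem \ref{comp},
\[
\Ex\big[Z^{-1}\sup_me^{-f_E(m)-\|y-Am\|^2/2}\big]\le e^{NC(V)/2+o(N)} .
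\]
Markov's inequality gives the assertion with $\Gamma(V_\pi)$ replaced by its tangent $C(V)+EV_\pi$. Finitely many tangents approximate $\Gamma$ and its slope uniformly on $[0,R]$. With the factor $1+s$ on the divergence in (\ref{fE}), the scalar bound becomes $e^{-Ne_P(s,E)}$, and the rest is the same.
\end{IEEEproof}

\section{Consistency with the replica theory}
\subsection{Independent blocks}
A subscript $P$ on $i$, $\psi$ or $\cI$ refers to the source $P^\otimes$. We write $F_P$ for (\ref{F}) with cost $\KL(\pi\|P^\otimes)$.

\begin{lemma}\label{costa}
For our source, and for any source $P^\otimes$ with $P$ finitely supported, $\limsup N^{-1}I(x;y|A)$ is at most the corresponding $\cI$.
\end{lemma}
\begin{IEEEproof}
Fix $\gamma>0$ and put $w_\mu=1/(\gamma+d_\mu)$. Let $v_\mu$ be the posterior variance of $(O^\T x)_\mu$. The first two derivatives of $I$ in $d_\mu$ are $\Ex v_\mu/2$ and $-\Ex v_\mu^2/2$. Hence
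\[
\partial_{w_\mu}^2\Big(I+\frac12\sum_\nu\ln w_\nu\Big)=-\frac{\Ex(v_\mu-w_\mu)^2}{2w_\mu^4}\le0 .
\]
Draw the $d_\mu$ independently from $\rho$. This changes $I$ by $o(N)$, because $I$ is symmetric and $\ell^1$-Lipschitz in them. Jensen's inequality in each $w_\mu$ gives $I\le N\psi(V)+o(N)$. Now use Lemma \ref{pot}(i), whose proof applies to both kinds of source.
\end{IEEEproof}

\begin{lemma}\label{block}
Let $x\sim P^\otimes$ with $P$ finitely supported, and let $Z=(2\pi)^{N/2}p(y|O)$. Then $-N^{-1}\ln Z\to\frac12+\cI_P$ in $L^1$. Moreover, there is a random $\pi$ for which
\begin{gather*}
F_P(\pi)/N\to\tfrac12+\cI_P,\qquad\psi_P(V_\pi)\to\cI_P,\\
V_\pi-\|x-m\|^2/N\to0,\qquad (x-m)\cdot m/N\to0
\end{gather*}
in probability.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: decorrelation.} Let $\mu$ be the law of $x$ given $y$, $O$ and an extra observation $\sqrt\eta\,x+z$. Let $m$ and $\Sigma$ be its mean and covariance. Since $\partial_\eta\Ex\,{\rm Tr}\,\Sigma=-\Ex\,{\rm Tr}\,\Sigma^2$, some $\eta\le N^{-1/2}$ has $\Ex\,{\rm Tr}\,\Sigma^2=O(N^{3/2})$.

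The expected divergence of $\mu$ from the original posterior $\mu_0$ is $O(\sqrt N)$. As $x$ is a sample from $\mu$, we have $(x-m)\cdot w=o_P(N)$ for any $w$ of norm $O_P(\sqrt N)$ determined by the observations.

\emph{Step 2: a density bound.} Fix $\epsilon>0$. Round $\|x-m\|^2/N$ up to a positive multiple $V$ of $\epsilon$, and put $E=E(V)$. Define probability measures
\[
\nu_h(dx')=e^{h\cdot x'-E\|x'\|^2/2-\Lambda(h)}P^\otimes(dx').
\]
For $U=P^\otimes$, (\ref{fE}) reads $f_E(m)=\Lambda^*(m)-E\|m\|^2/2$. The Legendre transform $\Lambda^*$ is a sum over blocks of a continuous convex function on a polytope. So we can choose each block of $h$ from a fixed finite set and have $h\cdot m-\Lambda(h)\ge\Lambda^*(m)-\epsilon N$.

Let $T$ be the set of $x'$ such that, with $e=x'-m$,
\[
V-\epsilon\le\|e\|^2/N\le V,\qquad \ln(d\mu/d\mu_0)(x')\le\epsilon N,
\]
and $|e\cdot w|\le\epsilon N$ for $w=m,h,A^\T r$. There are finitely many possible $V$. By Step 1, $\mu(T)\ge c(\epsilon)>0$ with probability at least $1-\epsilon-o(1)$. On $T$, Bayes' formula gives $d\mu/d\nu_h\le\Theta\exp(-\|Ae\|^2/2)$, where
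\[
\ln\Theta=-\ln Z-\tfrac12\|r\|^2-f_E(m)+\tfrac N2EV+O(\epsilon)N .
\]

\emph{Step 3: many replicas.} Let $J=A^\T A$. For a deterministic projection $\Pi$ of fixed rank $j$ and any $V'\ge0$,
\begin{equation}
\Ex_Oe^{-NV'{\rm Tr}(\Pi J)/2}\le e^{-jN\Gamma(V')/2+o(N)}. \label{sph}
\end{equation}
To see this, expose the $j$ directions one at a time. Each is a uniform unit vector $u$ in a space of dimension $N'>N-j$. If $J'$ is the compression of $D$ to that space, then
\[
\Ex\,(u^\T(\gamma+J')u)^{-N'/2}=\det(\gamma+J')^{-1/2}.
\]
Apply $a\ge1+\ln a$ to $a=V'u^\T(\gamma+J')u$, use interlacing, and optimize $\gamma$. This proves (\ref{sph}).

Draw $j$ independent samples $x^a$ from $\mu$. By Step 1, outside an event of vanishing probability, $\mu(T)\ge c$ implies the following. With conditional probability at least $c^j/2$, all samples lie in $T$ and $|e^a\cdot e^b|\le N/j^2$ for $a\ne b$.

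Round $m$ to a point $\bar m$ of a net of mesh $\sqrt N/j^2$. For large $j$, the Gram matrix of the vectors $x^a-\bar m$ then dominates $NV'I$, where $V'=(V-2\epsilon)_+$. Let $\Omega$ be the deterministic set of tuples with this property. We obtain
\[
c^j/2\le\Theta^je^{O(N/j)}\int_\Omega e^{-\sum_a\|A(x^a-\bar m)\|^2/2}\,d\nu_h^{\otimes j}.
\]
For fixed $(V,h,\bar m)$, the expectation of the integral is bounded by (\ref{sph}). There are at most $(c'j^2)^N$ such triples, with $c'$ independent of $j$. Use Markov's inequality and a union bound, take $j$th roots, and let $j$ be large. This gives $\ln\Theta\ge N\Gamma(V)/2-O(\epsilon)N$, that is,
\[
\tfrac12\|r\|^2+f_E(m)+\tfrac N2C(V)\le-\ln Z+O(\epsilon)N .
\]

Let $\pi$ attain (\ref{fE}). The left side equals $F_P(\pi)+\frac N2[C(V)+EV_\pi-\Gamma(V_\pi)]$. The bracket is nonnegative, and Lemma \ref{kraft} makes it $O(\epsilon)$. Strict concavity of $\Gamma$ then forces $V_\pi$ close to $V$. Letting $\epsilon\to0$ slowly, we get $F_P(\pi)=-\ln Z+o_P(N)$ and the assertion on $V_\pi$.

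\emph{Step 4: the value.} Apply Lemma \ref{kraft} to $(\sqrt\tau y,\sqrt\tau A)$, and subtract the equality just proved:
\[
(\tau-1)\|r\|^2/N+\Gamma(\tau V_\pi)-\Gamma(V_\pi)\ge\ln\tau-o_P(1).
\]
Letting $\tau\to1$ from both sides gives $\|r\|^2/N=1-V_\pi E(V_\pi)+o_P(1)$.

As $s\downarrow0$, $e_P(s,E)/s$ increases to $i_P(E)$ \cite{Gallager}, uniformly on $[0,\bar\lambda]$ by Dini's theorem. The second part of Lemma \ref{kraft} therefore gives $\KL(\pi\|P^\otimes)\ge Ni_P(E(V_\pi))-o_P(N)$. Thus
\[
-N^{-1}\ln Z\ge\tfrac12+\psi_P(V_\pi)-o_P(1).
\]
The left side is nonnegative. By Lemma \ref{costa}, its mean is at most $\frac12+\cI_P+o(1)$. The remaining assertions follow.
\end{IEEEproof}

\subsection{General sources}
We use a matching argument. Two vectors whose empirical $k$-block laws are close in quadratic Wasserstein distance are close in norm after a permutation of blocks. Such a permutation, if independent of $O$, preserves the law of $A$. It also preserves $P^\otimes$ for every law $P$ on $\R^k$. By total ergodicity, the empirical $k$-block law of $x$ converges to the law of $x_1^k$.

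The next lower bound allows the data to come from a different channel from the one assumed in $F$.

\begin{lemma}\label{conv}
Let $b,c$ be bounded, $\rho$-almost everywhere continuous functions with $\inf c>0$. Suppose that the law $\rho'$ of $(b/c)^2$ under $\rho$ is not a point mass. If $F$ is evaluated at $y'=b(D)O^\T x+c(D)z$, then for fixed $R$,
\[
\frac1N\inf_{Q_\pi\le R}F(\pi)\ge\frac12+\int\ln c\,d\rho+\cI(\rho')-o_P(1).
\]
\end{lemma}
\begin{IEEEproof}
Suppose first that the source takes finitely many values. Let $P$ be the law of $x_1^k$. Let $Z$ and $Z_P$ be $(2\pi)^{N/2}$ times the conditional densities of $y'$ under the source and under $P^\otimes$.

The gradient of $\ln Z_P$ has norm $O(\|y'\|+\sqrt N)$. So Lemma \ref{block} and matching show that, under the true source,
\[
-N^{-1}\ln Z_P\to\tfrac12+\textstyle\int\ln c\,d\rho+\cI_P(\rho')
\]
in probability. The divergence of the law of $x$ from $P^\otimes$ is $N\epsilon_k+o(N)$, where $\epsilon_k\to0$ is the excess of $H(P)/k$ over the entropy rate. By data processing,
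\[
\Pr\{\ln(Z/Z_P)>aN\}\le\epsilon_k/a+o(1).
\]
Also $i_P\to i$ locally uniformly as $k\to\infty$. Hence $-N^{-1}\ln Z$ satisfies the claimed lower bound. Lemma \ref{kraft} and (\ref{univ}) transfer it to $F$.

For a general source, quantize each symbol with mean square error $\epsilon^2$. Only measures with $\|r\|^2=O(N)$ matter, since $K\ge-o(N)$ and $\Gamma\ge0$. For these, quantization changes $F/N$ by $O(\epsilon)$. It also changes $\cI(\rho')$ by $O(\epsilon)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the first limit in Theorem \ref{bench}]
For $b=\sqrt\lambda$ and $c=1$, we have $-\ln Z\ge0$. The bound on $-\ln Z$ just obtained gives $\liminf I/N\ge\cI$ for quantized sources. Wasserstein continuity removes the quantization. Lemma \ref{costa} gives the upper bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}(a) and the first half of (c)]
The lower bound is Lemma \ref{conv}. For the upper bound, take $k$ large and a block prior $P$ within Wasserstein distance $\epsilon\sqrt k$ of the law of $x_1^k$. Then $\psi_P$ is uniformly close to $\psi$.

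Match $x$ to a sample of $P^\otimes$, apply Lemma \ref{block} to that sample with the same noise, and permute back. By (\ref{univ}), the resulting $\pi$ has $F(\pi)/N\le\frac12+\cI_P+O(\epsilon)+o_P(1)$. Let $k\to\infty$ and $\epsilon\to0$ slowly. We obtain an optimal sequence $\pi^*$ with $Q_{\pi^*}\to Q_0$. Under (U), it also satisfies
\begin{equation}
V_{\pi^*}\to V_*,\qquad x\cdot m^*/N\to Q_0-V_* \label{ref}
\end{equation}
in probability.
\end{IEEEproof}

\section{Recovery performance}
\subsection{All minimizers have the same overlap with the signal}
\begin{IEEEproof}[Proof of Theorem \ref{main}(b)]
Let $\pi$ be optimal. We hold it fixed and perturb $(y,O)$ with a parameter $t$. Suppose that the perturbed pair has the law in Lemma \ref{conv} with coefficients $b_t,c_t$, up to an error $o_P(\sqrt N)$ in $y$. Suppose also that $F(\pi)/N$ changes by $tX+O(t^2)+o_P(1)$. Put
\[
g(t)=\textstyle\int\ln c_t\,d\rho+\cI(\rho_t),
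\]
where $\rho_t$ is the law of $(b_t/c_t)^2$. Lemma \ref{conv} gives
\[
tX\ge g(t)-g(0)-O(t^2)-o_P(1).
\]
For the perturbations below, $g$ is differentiable at zero by Lemma \ref{pot}(iii). Using both signs of $t$, we conclude that $X\to g'(0)$ in probability. This limit is the same for all optimal sequences.

\emph{Perturbing the data.} Choose $d_0>0$, not an atom of $\rho$, with $\rho([d_0,\infty))>0$. Let $p(\lambda)=1\{\lambda\ge d_0\}$ and $\Pi=p(D)$. Add to $y$ in turn the vectors $tAx$, $tD^{1/2}\Pi n$ and $tD^{-1/2}\Pi n$. It follows that
\[
\frac{r\cdot Ax}N\to a_1,\quad\frac{r\cdot D^{1/2}\Pi n}N\to a_2,\quad\frac{r\cdot D^{-1/2}\Pi n}N\to a_3
\]
for constants independent of the optimal sequence. By (\ref{der}),
\[
a_2=\int\frac{p(\lambda)\sqrt\lambda}{1+\lambda/\gamma(V_*)}\,d\rho>0 .
\]

Let $\zeta=\Pi n+(I-\Pi)z$, with $z$ independent of everything so far. Then $r\cdot D^{1/2}\zeta/N\to a_2$. Since $\Pi O^\T m=D^{-1/2}\Pi(y-r)$, we also have
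\[
\zeta\cdot O^\T m/N\to a_4=\int p(\lambda)\lambda^{-1/2}d\rho-a_3 .
\]

\emph{Perturbing the matrix.} Multiply the unit vector $O^\T x/\|x\|$ by an independent chi variable with $N$ degrees of freedom. The result $\xi$ is standard Gaussian, and $x$, $\xi$, $\zeta$ and $(I-\Pi)n$ are independent. Set
\[
\xi_t=\xi\cos t+\zeta\sin t,\qquad\zeta_t=\zeta\cos t-\xi\sin t .
\]
Let $R_t$ be the rotation in the plane of $\xi$ and $\zeta$ that takes the direction of $\xi$ to that of $\xi_t$. Put $O_t^\T=R_tO^\T$.

Given $(x,\xi,\zeta)$, the matrix $O_t$ is uniform subject to $O_t^\T x$ having the direction of $\xi_t$. Therefore $O_t$ is Haar and independent of $(x,\zeta_t,(I-\Pi)n)$. Up to $o_P(\sqrt N)$, the unchanged data equal
\[
b_t(D)O_t^\T x+\big(\Pi\cos t-\sqrt{Q_0D}\sin t\big)\zeta_t+(I-\Pi)n ,
\]
where $b_t=\sqrt\lambda\cos t+pQ_0^{-1/2}\sin t$. So $(y,O_t)$ has the required form, with
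\[
c_t^2=\big(p\cos t-\sqrt{Q_0\lambda}\sin t\big)^2+1-p .
\]

In operator norm,
\[
R_t=I+t(\zeta\xi^\T-\xi\zeta^\T)/N+O(t^2)+o_P(1).
\]
The corresponding coefficient is thus
\[
X=Q_0^{-1/2}\big(a_1a_4-a_2\,x\cdot m/N\big).
\]
Because $a_2>0$, the overlap $x\cdot m/N$ has the same limit for all optimal sequences. By (\ref{ref}), this limit is $Q_0-V_*$. Expanding $\|x-m\|^2$ gives (\ref{err}).
\end{IEEEproof}

\subsection{Largest variance: Bayes optimal recovery}
\begin{IEEEproof}[Proof of Theorem \ref{bayes} and the second limit in Theorem \ref{bench}]
An extra observation $\sqrt t\,x+z$ replaces $D$ by $D+tI$. It raises $I/N$ by at most $t\,\MMSE/2$. The first part of Theorem \ref{bench} and the one-sided form of (\ref{der}) give $\liminf\MMSE\ge V_*$.

Fix $\delta$. With probability tending to one, $\pi^*$ is feasible in (\ref{est}). Comparison with $\pi^*$ and Theorem \ref{main}(a) give
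\begin{gather*}
F(\hat\pi_\delta)/N\le\tfrac12+\cI+\delta(Q_0+\delta)+o_P(1),\\
\hat V_\delta\ge V_*-o_P(1),\qquad Q_{\hat\pi_\delta}\le Q_0+\delta+o_P(1).
\end{gather*}
Take any $\delta_j\downarrow0$ and any sufficiently rapidly growing $N_j$. Along this sequence $\hat\pi_{\delta_j}$ is optimal, and (\ref{err}) yields
\[
\|x-\hat m_\delta\|^2/N\le2V_*-\hat V_\delta+o_P(1)\le V_*+o_P(1).
\]
The error and $\hat V_\delta$ are bounded by $2\|x\|^2/N+2(\hat Q+\delta)_+$, so they are uniformly integrable.

Together with the lower bound on $\MMSE$, this shows that the mean error tends to $V_*$ and that $\hat V_\delta\to V_*$ in $L^1$. The $N_j$ can be chosen to realize any of the upper limits in question. Hence $\MMSE\to V_*$, and the identity
\[
\Ex\|\hat m_\delta-m_{\rm B}\|^2=\Ex\|x-\hat m_\delta\|^2-N\,\MMSE
\]
completes the proof.
\end{IEEEproof}

\subsection{Zero variance: universal MAP estimation}
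\begin{IEEEproof}[Proof of Theorem \ref{map} and the second half of Theorem \ref{main}(c)]
By (\ref{err}), it suffices to show that $F(\delta_{\hat x})\le N(\frac12+\cI)+o_P(N)$ and $\|\hat x\|^2/N\to Q_0$.

\emph{Step 1: lists that the data cannot detect.} Suppose first that $x\sim P^\otimes$ for a block prior of length $k$. Fix $\cI_P<R'<R''$. Cut $x$ into words of length $k\ell$. Place the $j$th word at a uniform position in a list $\cL_j$ of $L=\lceil e^{k\ell R''}\rceil$ words, and draw the other entries independently from $P^{\otimes\ell}$. The lists are i.i.d. Given them, each word is uniform on the entries of its list.

Let $E_1$ be the largest $E\le\bar\lambda$ with $i_P(E)\le R'$. Let $v$ be the observation of the first word at signal-to-noise ratio $E_1$, and let $\iota$ be its information density. Jensen's inequality gives the soft covering bound \cite{Hayashi}
\[
\epsilon_\ell:=I(\cL_1;v)\le\Ex\ln(1+e^\iota/L)\le s^{-1}L^{-s}\Ex e^{s\iota}
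\]
for $0<s\le1$. For small $s$, the right side tends to zero as $\ell\to\infty$.

The law of a list is finite and rational. Choose a periodic sequence of lists with exactly these frequencies. Uniform selection from the lists in one period defines a block prior $P^\circ$. By matching, Wasserstein continuity and Lemma \ref{block},
\[
N^{-1}I(x;y|O,\cL)\to\cI_{P^\circ}.
\]
For $E\le E_1$, data processing gives $i_{P^\circ}(E)\ge i_P(E)-\epsilon_\ell/(k\ell)$. For $E_1<E\le\bar\lambda$, monotonicity gives $i_{P^\circ}(E)\ge R'-\epsilon_\ell/(k\ell)$. Since $C\ge0$, we have $\cI_{P^\circ}\ge\cI_P-\epsilon_\ell/(k\ell)$. Thus $I(\cL;y,O)$ is at most $\epsilon_\ell+o(1)$ per word.

\emph{Step 2: a short description that fits the data.} Marton's inequality \cite{Marton} states that a law at divergence $H$ from a product law on $J$ letters can be coupled to it with expected Hamming distance at most $\sqrt{JH/2}$. Apply it conditionally on $(y,O)$. We obtain lists $\cL'$, independent of $(y,O)$, that differ from $\cL$ in an expected fraction at most $\sqrt{\epsilon_\ell/2}+o(1)$ of positions.

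Change $x$ at those positions. For any $\eta>0$ and large $\ell$, with probability at least $1-\eta$, this gives an $x'$ selected from $\cL'$ with $\|y-Ax'\|\le(1+\eta)\sqrt N$.

A permutation depending only on $\cL'$ carries these lists to the periodic ones, except at $o_P(N)$ positions. Permuting the corresponding columns of $A$ preserves the law of $(y,A)$. So the same residual bound holds, up to $o_P(\sqrt N)$, for some $x'$ selected from the periodic lists. By (\ref{univ}), this $x'$ has $K(\delta_{x'})\le N\ln L/(k\ell)+o(N)$.

\emph{Step 3: the true source.} Choose $P$ close to the law of $x_1^k$ as before, and let $k'$ be the block length of $P^\circ$. Permute uniformly at random the $k$-blocks in a long window of $x$, of length divisible by $k'$. As the window grows, the empirical law of its $k'$-blocks converges in mean square Wasserstein distance to the product of $k'/k$ copies of the law of $x_1^k$.

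Fix a permutation for which this distance is small, and repeat it in every window. The permuted source can then be matched, by permuting $k'$-blocks, to a sample of $P^\otimes$ with small error. Undoing the periodic permutation turns $(P^\circ)^\otimes$ into the product of another block prior. Step 2 and (\ref{univ}) therefore apply. Taking $R''$ close to $\cI_P$, and $\cI_P$ close to $\cI$, proves the bound on $F(\delta_{\hat x})$.

\emph{Step 4: the power.} Fix $a>0$, and let $\mathcal B$ be the set of $x'$ with $|\|x'\|^2/N-Q_0|>a$. Let $\mathcal T$ be the set of $y$ with $|\|y\|^2/N-1-\bar\lambda Q_0|\le\bar\lambda a/2$. Spherical and Gaussian concentration give $\Pr\{Ax'+n\in\mathcal T\}\le e^{-cN}$ for large $N$, uniformly on $\mathcal B$. For data with any conditional density $(2\pi)^{-N/2}Z$, it follows that
\[
\Ex\Big[\frac{1_{\mathcal T}(y)}{Z}\sum_{x'\in\mathcal B}U(\{x'\})e^{-\|y-Ax'\|^2/2}\Big]\le e^{-cN}.
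\]
Apply this to a fine quantization of the source. Its data lie in $\mathcal T$ with probability tending to one, and the proof of Lemma \ref{conv} bounds $-\ln Z$ from below. The constant $c$ does not depend on the quantization, so we can remove the quantization as in that proof. With probability tending to one,
\[
\inf_{x'\in\mathcal B}F(\delta_{x'})\ge N(\tfrac12+\cI+c/4).
\]
By Step 3, $\hat x\notin\mathcal B$ with probability tending to one.
\end{IEEEproof}

\section{Summary}
We analyzed EC recovery with a prior learned over a universal class. The setting was a totally ergodic source, a rotationally invariant matrix, known Gaussian noise and a unique minimizer of the replica potential. Among near-minimizers of the correct power, the error and the reported variance add up to twice the MMSE. A vanishing preference for variance gives Bayes optimal recovery, while universal MAP estimation loses exactly a factor of two.

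Some knowledge of the noise is necessary in this generality, because a row-orthogonal matrix cannot distinguish a white Gaussian component of the signal from noise. Three questions remain open: a source-independent rate at which $\delta$ may decrease with $N$, efficient minimization of (\ref{est}), and the extension to the random DCT matrices tested in \cite{KV}.

\begin{thebibliography}{99}
\bibitem{KV} Y. Kabashima and M. Vehkaper\"a, ``Signal recovery using expectation consistent approximation for linear observations,'' arXiv:1401.5151, 2014.
\bibitem{OW} M. Opper and O. Winther, ``Expectation consistent approximate inference,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
\bibitem{TUK} K. Takeda, S. Uda, and Y. Kabashima, ``Analysis of CDMA systems that are characterized by eigenvalue spectrum,'' \emph{Europhys. Lett.}, vol. 76, 2006.
\bibitem{Tulino} A. M. Tulino, G. Caire, S. Verd\'u, and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
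\bibitem{BMMK} J. Barbier, N. Macris, A. Maillard, and F. Krzakala, ``The mutual information in random linear estimation beyond i.i.d. matrices,'' arXiv:1802.08963.
\bibitem{LFSW} Y. Li, Z. Fan, S. Sen, and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.
\bibitem{FMM} Z. Fan, S. Mei, and A. Montanari, ``TAP free energy, spin glasses, and variational inference,'' arXiv:1808.07890.
\bibitem{CFLM} M. Celentano, Z. Fan, L. Lin, and S. Mei, ``Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models,'' arXiv:2311.08442.
\bibitem{FSSR} A. K. Fletcher, M. Sahraee-Ardakan, P. Schniter, and S. Rangan, ``Rigorous dynamics and consistent estimation in arbitrarily conditioned linear systems,'' arXiv:1706.06054.
\bibitem{LD} S. Lee and N. Deb, ``Parametric mean-field empirical Bayes in high-dimensional linear regression,'' arXiv:2601.16842.
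\bibitem{FSWW} Z. Fan, Y. Shen, H. Wang, and Y. Wu, ``Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity,'' arXiv:2608.16771.
\bibitem{Donoho} D. L. Donoho, ``The Kolmogorov sampler,'' Tech. Rep., Dept. of Statistics, Stanford University, 2002.
\bibitem{BD} D. Baron and M. F. Duarte, ``Universal MAP estimation in compressed sensing,'' in \emph{Proc. Allerton Conf.}, 2011.
\bibitem{ZBD} J. Zhu, D. Baron, and M. F. Duarte, ``Recovery from linear measurements with complexity-matching universal signal estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
\bibitem{JP} S. Jalali and H. V. Poor, ``Universal compressed sensing for almost lossless recovery,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{MZB} Y. Ma, J. Zhu, and D. Baron, ``Approximate message passing algorithm with universal denoising and Gaussian mixture learning,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
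\bibitem{Mourtada} J. Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279.
\bibitem{Subag} E. Subag, ``Free energy landscapes in spherical spin glasses,'' arXiv:1804.10576.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{Costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
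\bibitem{Hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\end{thebibliography}
\end{document}
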